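\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Maximin Share Guarantee\\ under Lower and Upper Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ indivisible goods are divided among $n$ agents with additive valuations, and that the size of every bundle must lie between a common \emph{lower quota} and a common \emph{upper quota}.
Kinoshita and Igarashi proved that, whenever the quotas can be met, an allocation giving every agent a $\frac{2n}{3n-1}$ fraction of her quota-constrained \emph{maximin share (MMS)} can be computed in time $O(nm\log m)$.
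We give a short, self-contained proof of this theorem, with the same ratio and running time.
It consists of a counting argument on a maximin partition and an exchange of items between two adjacent bundles.
The exchange argument does not depend on the sign of the values, so it also yields their $\frac{3n-1}{2n}$-MMS theorem for chores under the same quotas.
\end{abstract}

\section{Introduction}

When items cannot be split, an agent cannot always be promised a proportional part of their total value.
The \emph{maximin share (MMS)} of Budish~\cite{Budish} is a weaker benchmark: the value of the worst bundle in the partition that the agent would choose if she had to pick last.
Even this may be unattainable for all agents at once~\cite{KPW}, so one asks what fraction of it can be guaranteed.

In many applications the number of items per agent is also regulated.
A project team, for example, can be neither too small nor too large.
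Kinoshita and Igarashi~\cite{KI} studied maximin shares under such \emph{lower} and \emph{upper quotas}.
Their main theorem guarantees the fraction $\frac{2n}{3n-1}$ for goods and $n$ additive agents when one pair of quotas applies to the total size of every bundle (the \emph{single-category} setting).
Two-sided quotas are harder than an upper quota alone, because each bundle handed out must leave neither too many nor too few items behind.

\subsection{Our Contribution}

We give a simpler proof of that theorem, including its running time.
After the standard reduction to a common ranking of the items, the proof rests on two lemmas.

The \emph{counting lemma} (Lemma~\ref{lem:count}) compares $n+1$ explicit feasible partitions with a maximin partition of the original instance.
It replaces both the initial estimate and the recursive \emph{valid reductions} of~\cite{KI}.
We never have to show that maximin shares survive the removal of an agent.

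The \emph{exchange lemma} (Lemma~\ref{lem:exchange}) turns a list of bundles whose prefixes are valuable on average into bundles that are valuable individually.
Each step exchanges items between at most two bundles, and the quotas hold because both new sizes lie between the two old ones.
The lemma covers goods and chores alike, so the single-category theorem for chores, which has a separate algorithm and analysis in~\cite{KI}, follows with little extra work.

Section~\ref{sec:existing} says which ideas we take from~\cite{KI} and which steps become unnecessary.

\subsection{Related Work}

\paragraph{Maximin Shares under Quotas.}
Biswas and Barman~\cite{BB} introduced fair division with upper quotas on categories of items.
For a single category with only an upper quota, Hummel and Hetland~\cite{HH} obtained the ratios $\frac23$ for goods and $\frac32$ for chores.
The prefix inequality in our Lemma~\ref{lem:count} generalizes \cite[Lemma~4]{KI}, which in turn extends \cite[Lemma~4]{HH}.
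We know of no proof of the guarantees under two-sided quotas other than that of~\cite{KI}.

\paragraph{Unconstrained Approximation.}
Without quotas, the ratio $\frac{2n}{3n-1}$ appears in the work of Barman and Krishnamurthy~\cite{BK} and of Babaioff and Feige~\cite{BF}.
Garg, McGlaughlin, and Taki~\cite{GMT} gave a simple proof of the ratio $\frac23$.
Their plan of handing out pairs of large goods, and then building each remaining bundle around one large good, underlies \cite{HH}, \cite{KI}, and this paper.
Better ratios are known without quotas: $\frac79$ for every $n$~\cite{HZ}, and $1-\varepsilon$ for fixed $\varepsilon>0$ and sufficiently large $n$~\cite{LLTWZ}.

\paragraph{Exchange Arguments.}
Passing from one bundle to another an item at a time, and stopping when an agent's verdict changes, is a familiar discrete form of the moving knife.
It is used under size constraints in~\cite{KSV,HH,KI}.

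\section{Preliminaries}

Write $[k]=\{1,\dots,k\}$.
An \emph{instance} consists of agents $N=[n]$ with $n\ge1$, items $M=[m]$, additive valuations $(v_i)_{i\in N}$, and integer quotas $q^-,q^+\ge0$ with
\begin{equation}\label{eq:quotas}
  nq^-\le m\le nq^+ .
\end{equation}
It is an instance \emph{of goods} if all item values are non-negative, and \emph{of chores} if all are non-positive.
A bundle $S\subseteq M$ is \emph{feasible} if $q^-\le|S|\le q^+$.
A \emph{feasible allocation} is a partition $(A_1,\dots,A_n)$ of $M$ into feasible bundles; condition~\eqref{eq:quotas} says exactly that one exists.

\begin{definition}
The \emph{maximin share} $\mu_i$ of agent $i$ is the maximum of $\min_k v_i(P_k)$ over all feasible allocations $(P_1,\dots,P_n)$.
A maximizer is an \emph{MMS partition} of $i$.
An \emph{$\alpha$-MMS allocation} is a feasible allocation with $v_i(A_i)\ge\alpha\mu_i$ for every $i\in N$.
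\end{definition}

As in~\cite{KI}, running times refer to the uniform cost model.
We query only the values of single items, each in constant time, and read $\log m$ as at least $1$.

An instance is \emph{ordered} if $v_i(1)\ge\dots\ge v_i(m)$ for all $i$.
The following reduction is due to Bouveret and Lema\^itre~\cite{BL}, and is applied to quotas in~\cite{HH,KI}.

\begin{lemma}\label{lem:order}
Finding an $\alpha$-MMS allocation reduces in time $O(nm\log m)$ to the same task for an ordered instance.
\end{lemma}

\begin{proof}
Sort each agent's item values separately; this changes no $\mu_i$.
Given an allocation for the sorted instance, let the owner of $j$ take her best remaining original item, for $j=1,\dots,m$ in turn.
Only $j-1$ items are gone at that point, so she gets at least her $j$-th largest value.
Bundle sizes are preserved, and each agent scans her sorted list once.
\end{proof}

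If $m\le n$, give the items to distinct agents, which is feasible by~\eqref{eq:quotas}.
Everyone then receives at least her maximin share.
Indeed, for goods, $\mu_i=0$ if $m<n$ and $\mu_i=\min_g v_i(g)$ if $m=n$; for chores, $\mu_i\le v_i(g)\le 0$ for every item $g$.
From now on, instances are ordered and $m>n$, so that $q^+\ge2$.

We also use \emph{bisection} in the following form.
If a property of integers holds at $a$ and fails at $b>a$, then $O(\log(b-a+1))$ tests find an $r$ with $a\le r<b$ such that it holds at $r$ and fails at $r+1$.
The property need not be monotone.

\section{Main Results}

We prove the following two theorems of Kinoshita and Igarashi, the first in Section~\ref{sec:goods} and the second in Appendix~\ref{sec:chores}.
Neither proof relies on a result from the literature.

\begin{theorem}[{\cite[Theorem~1]{KI}}]\label{thm:goods}
For every instance of goods with additive valuations and quotas satisfying~\eqref{eq:quotas}, a $\frac{2n}{3n-1}$-MMS allocation exists and can be computed in time $O(nm\log m)$.
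\end{theorem}

\begin{theorem}[{\cite[Theorem~2]{KI}}]\label{thm:chores}
For every instance of chores with additive valuations and quotas satisfying~\eqref{eq:quotas}, a $\frac{3n-1}{2n}$-MMS allocation exists and can be computed in time $O(nm\log m)$.
\end{theorem}

\section{A \texorpdfstring{$\frac{2n}{3n-1}$}{2n/(3n-1)}-MMS Algorithm for Goods}\label{sec:goods}

\subsection{The Existing Approach}\label{sec:existing}

The algorithm of~\cite{KI} puts the $n$ best goods into distinct bags, fills the bags greedily, and reads off upper bounds on the maximin shares.
If some agent is content with the goods $n$ and $n+1$, she receives them with suitable padding, and the algorithm restarts on what remains.
An injection argument shows that no other agent's share decreases.
Otherwise, each round passes one bag along the others, moving and swapping goods until its value is low enough.
The analysis maintains six invariants, which among other things keep the bags sorted by size and by the values of their goods.

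We keep the greedy bags (our case $t=n$ below) and the use of their prefix sums to bound the shares.
We also keep the idea of giving away the weakest of the top goods in a bundle that nobody values too highly, and the two-case check of the prefix inequalities that goes with it.
Three things are no longer needed.
The recursion and its reduction lemma go, because one count handles any number of pairs at once.
The passage along the bags goes, because it suffices to work at a single place where acceptance turns into rejection.
The sortedness invariants go too, because that local step works for bags with arbitrary sizes and contents.

\subsection{Overview of the Algorithm}\label{sec:overview}

For a parameter $t\in\{0,\dots,n\}$, we build $t$ bags around one large good each and $n-t$ bags around two.
Bags of the second kind are handed out unchanged, and those of the first kind are rearranged.

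\paragraph{The Bags.}
Any $k$ bundles of a feasible allocation together contain at most
\[
  s_k=\min\{kq^+,\ m-(n-k)q^-\}
\]
goods.
By~\eqref{eq:quotas} and $m>n$, we have $s_0=0$, $s_n=m$, and $s_k\ge k$.
The two terms of the minimum grow with $k$ at rates $q^+$ and $q^-$, so $b_k=s_k-s_{k-1}$ lies in $[q^-,q^+]$.

Given $t$, call a good $j$ \emph{large} if $j\le 2n-t$, and \emph{small} otherwise.
First distribute the large goods by setting
\[
  B^t_k=\{t+1-k\}\quad(1\le k\le t),
  \qquad
  B^t_k=\{k,\ 2n+1-k\}\cap M\quad(t<k\le n).
\]
Then, for $k=1,\dots,n$ in turn, add unplaced small goods to $B^t_k$, lowest index first, until $|B^t_k|\ge b_k$ or none is left.

\paragraph{The Choice of $t$.}
For $t\in[n]$, define
\[
  \delta^t_i=\min_{k\in[t]}\frac{v_i(B^t_1\cup\dots\cup B^t_k)}{3k-1},
  \qquad
  L_t=\{i\in N \mid v_i(2n-t+1)\le\delta^t_i\},
\]
where $v_i(j)=0$ for $j>m$.
Set $L_0=L_{n+1}=N$.
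An agent in $L_t$ values every small good at no more than $\delta_i^t$, and can take part in the rearrangement.
Any other agent will be content with two large goods.
Algorithm~\ref{alg:goods} chooses $t$ so that there are enough agents for each kind of bag.

\begin{algorithm}[ht]
\caption{A $\frac{2n}{3n-1}$-MMS allocation for an ordered instance of goods with $m>n$.}\label{alg:goods}
\begin{algorithmic}[1]
\State Find $t\in\{0,\dots,n\}$ with $|L_t|\ge t\ge|L_{t+1}|$ by bisection.\label{line:t}
\State Choose a set $N'$ of $t$ agents with $L_t\cap L_{t+1}\subseteq N'\subseteq L_t$.\label{line:agents}
\State Give one of $B^t_{t+1},\dots,B^t_n$ to each agent outside $N'$.\label{line:pairs}
\State Divide $B^t_1\cup\dots\cup B^t_t$ among $N'$ by Lemma~\ref{lem:exchange}, with $\delta_i=\delta_i^t$ and $\tau_i=2\delta_i^t$.\label{line:exchange}
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:goods}}

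\begin{lemma}[Counting]\label{lem:count}
For every $t\in\{0,\dots,n\}$, the bags $B^t_1,\dots,B^t_n$ form a feasible allocation, and
\[
  v_i(B^t_1\cup\dots\cup B^t_k)\ge k\mu_i\qquad\text{for all } i\in N \text{ and } k\in[t].
\]
\end{lemma}

\begin{proof}
All goods are placed because $\sum_k b_k=m$, and we have $1\le|B^t_k|\le\max\{b_k,2\}\le q^+$.
This proves feasibility if $q^-\le1$.
If $q^-\ge2$, then $|B^t_k|\le b_k$ for all $k$, and equality holds because both sides sum to $m$.

Fix $i$ and $k\in[t]$.
From an MMS partition of $i$, discard $t-k$ bundles that together contain the goods $1,\dots,t-k$.
The remaining $k+(n-t)$ bundles contain at most
\[
  (2n-t)-(t-k)=k+2(n-t)
\]
large goods.
Let $P$ be the union of the $k$ of them with the fewest large goods.
Then $P$ contains at most $k$ large goods.
Otherwise one of its bundles would contain at least two, hence so would each of the other $n-t$, and the total would exceed $k+2(n-t)$.

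Split $P$ into its $k$ goods of lowest index (all of $P$, if $|P|<k$) and the rest.
The first part avoids $1,\dots,t-k$, so it is worth at most $\{t-k+1,\dots,t\}$, the set of large goods in $B^t_1\cup\dots\cup B^t_k$.
The second part consists of at most $s_k-k$ small goods, whereas $B^t_1\cup\dots\cup B^t_k$ contains the best $s_k-k$ small goods or all the small goods.
Hence $v_i(B^t_1\cup\dots\cup B^t_k)\ge v_i(P)\ge k\mu_i$.
\end{proof}

The next lemma involves neither maximin shares nor the way the bags were built.

\begin{lemma}[Exchange]\label{lem:exchange}
In an instance of goods or of chores, let $B_1,\dots,B_t$ be disjoint feasible bundles, each consisting of an item $h_k$, its \emph{head}, and a \emph{tail} $T_k=B_k\setminus\{h_k\}$.
Let $N'$ be a set of $t$ agents, and suppose that each $i\in N'$ has numbers $\tau_i$ and $\delta_i\ge0$ such that
\begin{align}
  &v_i(h_1)\le\dots\le v_i(h_t), \tag{C1}\label{c:heads}\\
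  &|v_i(g)|\le\delta_i \quad\text{for all } g\in T_1\cup\dots\cup T_t, \tag{C2}\label{c:tails}\\
  &v_i(B_1\cup\dots\cup B_k)\ge k\tau_i+(k-1)\delta_i \quad\text{for all } k\in[t]. \tag{C3}\label{c:prefix}
\end{align}
Then $B_1\cup\dots\cup B_t$ can be partitioned into feasible bundles $(A_i)_{i\in N'}$ with $v_i(A_i)\ge\tau_i$.
\end{lemma}

\begin{proof}
We use induction on $t$; the case $t=0$ is empty.
Call a set $X$ of tail items \emph{acceptable} if $v_i(\{h_1\}\cup X)\ge\tau_i$ for some $i\in N'$.
By~\eqref{c:prefix}, $T_1$ is acceptable.
We choose an index $r$ and an acceptable set $X$, leaving a list of $t-1$ tails.

If $T_t$ is acceptable, let $r=t$ and $X=T_t$, and delete $T_t$ from the list.

Otherwise, choose $r<t$ such that $T_r$ is acceptable and $T_{r+1}$ is not.
Write $T_r$ in a row above $T_{r+1}$, padding the shorter row on the right with blanks of value $0$.
Exchange the two entries of each column, from left to right, and stop as soon as the lower row is acceptable.
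This happens at the latest when it has become $T_r$.
Let $X$ be the lower row and $Y$ the upper row at that moment, for example:
\[
  \begin{array}{r|cccc}
    T_r & x_1&x_2&x_3&x_4\\
    T_{r+1} & y_1&y_2&\cdot&\cdot
  \end{array}
  \qquad\longrightarrow\qquad
  \begin{array}{r|cccc}
    Y & y_1&y_2&\cdot&x_4\\
    X & x_1&x_2&x_3&\cdot
  \end{array}
\]
In the list of tails, replace the two tails $T_r,T_{r+1}$ by $Y$.
Only columns with a blank change the sizes of the rows, all in the same direction, so $|X|$ and $|Y|$ lie between $|T_r|$ and $|T_{r+1}|$.
No two values have opposite signs, so by~\eqref{c:tails} one exchange alters agent $i$'s value for a row by at most $\delta_i$.
Since $X$ is one exchange away from an unacceptable set,
\begin{equation}\label{eq:cheap}
  v_i(\{h_1\}\cup X)<\tau_i+\delta_i\qquad\text{for all } i\in N'.
\end{equation}

In either case, give $\{h_1\}\cup X$ to an agent $i\in N'$ who values it at $\tau_i$ or more.
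Attach the heads $h_2,\dots,h_t$, in order, to the $t-1$ remaining tails, and call the resulting bundles $B'_1,\dots,B'_{t-1}$.
These bundles and the one given away are feasible, and \eqref{c:heads} and \eqref{c:tails} are inherited.
It remains to check~\eqref{c:prefix} for $k\in[t-1]$.
If $k<r$, then $B'_1\cup\dots\cup B'_k$ is $B_1\cup\dots\cup B_k$ with $h_1$ replaced by $h_{k+1}$, which loses no value by~\eqref{c:heads}.
If $k\ge r$, then $r<t$, and $B'_1\cup\dots\cup B'_k$ is $B_1\cup\dots\cup B_{k+1}$ with $\{h_1\}\cup X$ removed.
By~\eqref{eq:cheap}, its value to any remaining agent $i$ exceeds
\[
  (k+1)\tau_i+k\delta_i-(\tau_i+\delta_i)=k\tau_i+(k-1)\delta_i .
\]
The induction hypothesis now serves the remaining agents.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:goods}]
Let $\alpha=\frac{2n}{3n-1}$.
Since $\frac{k}{3k-1}$ decreases in $k$, Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:target}
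  2\delta_i^u\ge\alpha\mu_i\qquad\text{for all } i\in N \text{ and } u\in[n].
\end{equation}
The property $|L_u|\ge u$ holds at $u=0$ and fails at $u=n+1$, so Line~\ref{line:t} succeeds.
Line~\ref{line:agents} succeeds because $|L_t\cap L_{t+1}|\le t\le|L_t|$.

An agent $i\notin N'$ lies outside $L_u$ for some $u\in\{t,t+1\}$, and necessarily $u\in[n]$.
Thus $v_i(2n-t)\ge v_i(2n-u+1)>\delta^u_i\ge0$.
In particular $2n-t\le m$, so her bag in Line~\ref{line:pairs} contains two large goods.
It is therefore worth more than $2\delta^u_i\ge\alpha\mu_i$ to her.

In Line~\ref{line:exchange}, take the heads $h_k=t+1-k$.
Condition~\eqref{c:heads} holds because the instance is ordered, and \eqref{c:tails} holds because $N'\subseteq L_t$.
The right-hand side of~\eqref{c:prefix} equals $(3k-1)\delta^t_i$, so \eqref{c:prefix} holds by the definition of $\delta_i^t$.
Each $i\in N'$ thus receives at least $2\delta^t_i\ge\alpha\mu_i$.
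The allocation is feasible by Lemmas~\ref{lem:count} and~\ref{lem:exchange}, and the time bound follows from Lemma~\ref{lem:order} and Lemma~\ref{lem:time} below.
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:goods} runs in time $O(nm\log m)$.
\end{lemma}

\begin{proof}
Recall that $n<m$.
Line~\ref{line:t} computes $O(\log m)$ of the sets $L_u$, each directly from its definition in time $O(nm)$.

For Line~\ref{line:exchange}, keep the tails as linked lists without blanks, and store every agent's value for every tail; the setup takes time $O(nm)$.
A test of acceptability, or an exchange in one column, then takes time $O(n)$.
Each of the at most $n$ rounds finds $r$ by bisection in time $O(n\log m)$.
For goods, the lower row is acceptable once it contains $T_r$, so every exchange performed brings a good of $T_r$ into $X$.
That good is given away in the same round, so there are at most $m$ exchanges in total.
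Line~\ref{line:exchange} therefore takes time $O(nm+n^2\log m)$.
\end{proof}

\section{Discussion}

The proof separates the roles of the quotas and of the ratio.
The quotas enter through the bound $s_k$ on the size of $k$ bundles, and through the fact that the feasible sizes form an interval.
The ratio comes from~\eqref{c:prefix}: if two large goods are to meet the target $\tau_i$, a small good may be worth $\tau_i/2$, and then $k$ bundles must be worth $(3k-1)\tau_i/2$ together.

We have not improved the ratios of~\cite{KI}, and we have not treated its separate results on several categories of items.
It would be interesting to know whether a count like that of Lemma~\ref{lem:count}, with triples of goods as well as pairs, leads to a better ratio under quotas.

\appendix

\section{A \texorpdfstring{$\frac{3n-1}{2n}$}{(3n-1)/(2n)}-MMS Algorithm for Chores}\label{sec:chores}

We apply Lemma~\ref{lem:exchange} with $N'=N$ to the initial bags and share estimates of \cite[Appendix~A]{KI}, whose properties we prove again here.

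\begin{proof}[Proof of Theorem~\ref{thm:chores}]
Let $q=\max\{q^-,1\}$, and in this proof let $s_k=\max\{kq,\ m-(n-k)q^+\}$.
Then $s_0=0$, $s_n=m$, and $q\le s_k-s_{k-1}\le q^+$.
Take the heads $h_k=m+1-k$ for $k\in[n]$, and cut the chores $1,\dots,m-n$ into consecutive tails $T_1,\dots,T_n$ with $|T_k|=s_k-s_{k-1}-1$.
The bundles $B_k=\{h_k\}\cup T_k$ form a feasible allocation and satisfy~\eqref{c:heads}.

Fix an MMS partition of agent $i$.
Some $k$ of its bundles together contain $h_1,\dots,h_k$.
These bundles hold at least $s_k-k$ further chores, while $T_1\cup\dots\cup T_k$ consists of the best $s_k-k$ chores.
Hence $v_i(B_1\cup\dots\cup B_k)\ge k\mu_i$.
Also, two of the $n+1$ chores $m-n,\dots,m$ share a bundle of the partition, so $2v_i(m-n)\ge\mu_i$.
Therefore
\[
  \hat\mu_i=\min\Big\{2v_i(m-n),\ \min_{k\in[n]}\tfrac1k\,v_i(B_1\cup\dots\cup B_k)\Big\}
\]
satisfies $\mu_i\le\hat\mu_i\le0$.
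Put $\delta_i=-\hat\mu_i/2$ and $\tau_i=\frac{3n-1}{2n}\hat\mu_i$.
Then \eqref{c:tails} holds because $\delta_i\ge|v_i(m-n)|$, and \eqref{c:prefix} holds because
\[
  k\tau_i+(k-1)\delta_i=\Big(k+\frac{n-k}{2n}\Big)\hat\mu_i\le k\hat\mu_i\le v_i(B_1\cup\dots\cup B_k).
\]
Lemma~\ref{lem:exchange} gives a feasible allocation with $v_i(A_i)\ge\tau_i\ge\frac{3n-1}{2n}\mu_i$ for all $i$.

For the running time, watch the upper row in the proof of Lemma~\ref{lem:exchange} instead of the lower one.
Stop just before the first exchange that would make it unacceptable, and call the upper row $X$ and the lower row $Y$.
Again $X$ is acceptable and one exchange away from an unacceptable set, so that proof is unaffected.
For chores, the upper row is unacceptable once it contains $T_{r+1}$, so every exchange performed brings a chore of $T_{r+1}$ into $X$.
Thus at most $m+n$ exchanges are examined in total, and the implementation in Lemma~\ref{lem:time}, together with Lemma~\ref{lem:order}, takes time $O(nm\log m)$.
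\end{proof}

\end{document}
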